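\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\detect}{Detect}
\DeclareMathOperator{\correct}{Correct}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\chr}{char}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\x}{\vec}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\stage}[1]{\par\medskip\noindent\textbf{#1:}\ }
\newcommand{\step}[1]{\par\smallskip\noindent\textit{Step $(#1)$.}\ }

\begin{document}

\title{The Cost of Error Detection and Correction\\ for Linear Codes on Complete Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
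\maketitle

\begin{abstract}
Let $C\subseteq\F_q^n$ be a linear $(n,k,d)$ code, where $n$ is fixed and $q\to\infty$. Each vertex of the complete graph $K_n$ stores one symbol of a vector $\x x$. How many symbols must the vertices exchange to decide deterministically whether $\x x\in C$, or to correct $\x x$? Shangguan and Tamo raised these questions. They left open whether sending all symbols to one vertex, at cost $n-1$, can be improved upon even for Reed--Solomon codes of dimension two.

We prove that for every linear MDS code the cost of error detection by static protocols is
\[
\min\Big\{n-1,\ \frac{n(n-1)}{2(n-k)}\Big\}+o(1),
\]
provided that the characteristic of the field tends to infinity. This covers all Reed--Solomon codes over large prime fields, with arbitrary evaluation points. In every characteristic, including two, we give a protocol of cost $n/2+k-1+o(1)$ for every linear MDS code. We deduce that such a code over a large field has cost below $n-1$ if and only if $n>2k$. Finally, for every linear code we give an adaptive protocol that corrects $\lfloor(d-1)/2\rfloor$ errors at cost $\min\{n-1,n/2+3k\}+o(1)$. Cost $n/2$ is necessary if $d\ge3$, no coordinate is identically zero, and the schedule of the protocol is public.
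\end{abstract}

\section{Introduction}

Let $C\subseteq Q^n$ be a code of dimension $k=\log_q|C|$ and minimum distance $d$ over an alphabet of size $q$, and put $m=\log_2q$. The vertices $v_1,\ldots,v_n$ of a graph $G$ store the symbols $x_1,\ldots,x_n$ of a vector $\x x\in Q^n$ and communicate along the edges. In the problem $\detect(G,C)$ they have to decide, deterministically and by a static (non-adaptive) protocol, whether $\x x\in C$. In the problem $\correct(G,C)$ the input is within distance $\lfloor(d-1)/2\rfloor$ of a codeword, and every vertex has to find its own symbol of that codeword. Here adaptivity is allowed. The optimal numbers of transmitted bits, divided by $m$, are written $|\detect(G,C)|$ and $|\correct(G,C)|$. Both problems were introduced by Shangguan and Tamo \cite{ST}.

On the complete graph one can send everything to a single vertex. This \emph{trivial protocol} detects errors at cost $n-1$ and corrects $t$ errors at cost $n-1+t$. For the repetition code the cost of detection is only $n/2+o(1)$, see \cite{AES}. For an MDS code with $n\ge2k$, it was shown in \cite{ST} that
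\begin{equation}\label{eq:ST}
|\detect(K_n,C)|\ge\frac{n(n-1)}{2(n-k)}.
\end{equation}
The same paper asks which codes admit a nontrivial detection protocol on $K_n$, whether Reed--Solomon codes of dimension two do, and whether there are lower bounds and efficient protocols for correction up to half the minimum distance \cite[Section 7, Problems (2)--(4)]{ST}.

There is a basic difficulty in passing from $k=1$ to $k\ge2$. In the protocols for equality, each vertex compares the messages it receives with those predicted by its own symbol. In an MDS code of dimension at least two, any two symbols are independent, so a vertex can predict nothing about a neighbor. Moreover, equality allows us to put any convenient structure on the alphabet, whereas a linear code comes with a prescribed field and prescribed coefficients.

Our results are as follows. Throughout, $n$ is fixed and the field is large.
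\begin{itemize}
\item \emph{The asymptotic cost in large characteristic.} As the characteristic tends to infinity, every linear code has a detection protocol whose cost is the right-hand side of \eqref{eq:ST} plus $o(1)$ (Theorem \ref{thm:large}). This determines $|\detect(K_n,C)|$ up to $o(1)$ for every linear MDS code over such fields, at every rate (Corollary \ref{cor:exact}). No assumption on the coefficients of the code is needed.

\item \emph{The threshold in every characteristic.} Every linear MDS code satisfies $|\detect(K_n,C)|\le n/2+k-1+o(1)$ (Theorem \ref{thm:all}). The trivial protocol can be beaten exactly when $n>2k$ (Corollary \ref{cor:threshold}). In particular, over every large finite field, collinearity of $n$ points can be tested nontrivially if and only if $n\ge5$. This answers Problem (3), and Problem (2) for linear MDS codes. In bounded characteristic our bounds differ by a factor smaller than $9/8$, and we do not determine the exact cost.

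\item \emph{Correction up to half the distance.} Every linear code satisfies $|\correct(K_n,C)|\le\min\{n-1,n/2+3k\}+o(1)$ (Theorem \ref{thm:correct}). For protocols with a public schedule, and codes with $d\ge3$ and no identically zero coordinate, we prove the lower bound $n/2$ (Proposition \ref{prop:correct}). In that setting the two bounds have the same leading term when $k/n$ is small. This addresses Problem (4) for linear codes.

\item \emph{The role of linearity.} There are nonlinear codes of distance at least $n-k+1$ and dimension $k-o(1)$ whose detection cost is at least $\frac{k}{k+1}n-o(1)$ (Proposition \ref{prop:random}). Thus the saving of a factor close to two is not a consequence of the parameters of the code.
\end{itemize}

\textit{Related work.} Equality testing in networks was studied by Liang and Vaidya \cite{LV} and by Alon, Efremenko and Sudakov \cite{AES}. The latter paper describes the earlier solutions for complete graphs, due to Alon, Moitra and Sudakov and to Brody and H\aa stad. The correction protocol of \cite{ST} handles one error in the repetition code at cost $n/2+1+o(1)$. If a small error probability is allowed, then errors can be located with logarithmic communication \cite{DDH}.

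Several of our tools are borrowed. Like \cite{AES,ST}, we rely on Behrend's use of spheres \cite{Behrend}, partly through the coloring of Chandra, Furst and Lipton \cite{CFL}. Distributing the terms of a squared norm among several parties is a method of Strassen \cite{Strassen} and of Vrana and Christandl \cite{VC}. Letting different nodes decode different parts of the data is familiar from cooperative repair \cite{SH}. Almost invariant spaces of monomials are the F\o lner-type device used in asymptotic interference alignment \cite{CJ}. Working in batches so that a few failed attempts are cheap is standard in fault-tolerant computation \cite{HMP}.

\section{Preliminaries}

Logarithms are to base $2$, $m=\log q$ need not be an integer, and $[n]=\{1,\ldots,n\}$. A \emph{linear code} is a subspace of $\F^n$ of dimension $1\le k<n$, where $\F=\F_q$. An \emph{information set} is a set of $k$ coordinates that determine the codeword. Any $n-d+1$ coordinates of a linear code contain an information set. A code is \emph{MDS} if $d=n-k+1$. Unless stated otherwise, $o(1)$ tends to zero as $q\to\infty$ with $n$ fixed, uniformly over the codes under consideration.

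In a \emph{static} protocol the sender, the receiver and the length of each message are fixed in advance. The \emph{view} of a vertex consists of its symbol and the messages on its edges. As in \cite{ST}, a protocol solves the detection problem if on every input some vertex can deduce the answer from its view. To \emph{announce} a string is to send it to all other vertices, which multiplies its cost by $n-1$.

For $S\subseteq[n]$, let $\x x_S\vee\x y_{\overline S}$ be the vector that agrees with $\x x$ on $S$ and with $\x y$ elsewhere. The first lemma is the usual cut-and-paste argument, compare \cite[Lemma 2.1]{ST}.

\begin{lemma}\label{lem:cut}
Fix a static protocol for $\detect(K_n,C)$. If $\x x,\x y\in C$ have the same transcript on the cut $(S,\overline S)$, then $\x x_S\vee\x y_{\overline S}$ is a codeword with that same transcript on the cut. In particular, if $|S|<d$, then the transcript of a codeword on the cut determines its symbols in $S$.
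\end{lemma}

\begin{proof}
By induction on the rounds, on the mixed input the vertices of $S$ have the same views as on $\x x$, and the others have the same views as on $\x y$. No vertex can deduce that the input lies outside $C$, so it lies in $C$. If $|S|<d$, it must equal $\x y$.
\end{proof}

The second lemma is due to \cite{Behrend,CFL}. We include the short proof.

\begin{lemma}\label{lem:corner}
There is a coloring $\chi$ of $\Z_N^2$ with $2^{O(\sqrt{\log N})}$ colors such that $\chi(a,b)=\chi(a+\delta,b)=\chi(a,b+\delta)$ implies $\delta=0$.
\end{lemma}

\begin{proof}
Write $y\in\{0,\ldots,N-1\}$ in base $\beta=2^{\lceil\sqrt{\log N}\rceil}$, with digits $y_i$. Let $\kappa(y)$ record $\lfloor2y/N\rfloor$, all the numbers $\lfloor2y_i/\beta\rfloor$, and $\sum_iy_i^2$. Suppose that $\kappa(u)=\kappa(w)=\kappa(y)$ and $u+w\equiv2y\pmod N$. Then $|u+w-2y|<N$, so $u+w=2y$. Also $|u_i+w_i-2y_i|<\beta$, so $u_i+w_i=2y_i$ for all $i$. The three digit vectors lie on a sphere, hence they coincide. Now take $\chi(a,b)=\kappa((a-b)\bmod N)$.
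\end{proof}

Thus three vertices that hold the pairs $(a,b)$, $(a+\delta,b)$ and $(a,b+\delta)$ can decide whether $\delta=0$ by announcing their colors. We call this a \emph{corner test}.

\section{Two lower bounds for the error detection problem}

We first record the lower bound against which our protocols will be measured. For $n\ge2k$ it is \eqref{eq:ST}.

\begin{theorem}\label{thm:lower}
Every MDS code $C$ with $1\le k<n$ satisfies
$|\detect(K_n,C)|\ge\min\big\{n-1,\frac{n(n-1)}{2(n-k)}\big\}$.
\end{theorem}

\begin{proof}
Put $r=n-k=d-1$ and fix a protocol. Let $\mathcal E$ be the edge set. For $F\subseteq\mathcal E$ let $w(F)$ be the number of bits sent on $F$, divided by $m$, and put $W=w(\mathcal E)$.

If $n\ge2k$, we argue as in \cite{ST}. By Lemma \ref{lem:cut}, every cut with $|S|=k$ has weight at least $k$. The average weight of these cuts is $Wk(n-k)/\binom n2$, which gives \eqref{eq:ST}.

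Now let $n\le2k$, that is, $n\ge2r$. Let $h_F$ be the transcript on $F$ of a uniformly random codeword, and measure entropy in units of $m$ bits. By Lemma \ref{lem:cut}, $H(h_{\mathcal E})=k$. Define
\[
\nu(F)=w(F)-H(h_F\mid h_{\mathcal E\setminus F})=w(F)+H(h_{\mathcal E\setminus F})-k.
\]
This function is submodular. It is monotone because $H(h_e)\le w(e)$, and $\nu(\mathcal E)=W-k$. It has two further properties.
\begin{itemize}
\item[(a)] If $F$ lies inside a set $S$ of at most $r$ vertices, then $\nu(F)=w(F)$. Indeed, the transcript on the cut $(S,\overline S)$ determines the symbols in $S$, and hence $h_F$.
\item[(b)] If $F$ lies inside $S$ and $F'$ inside $\overline S$, then $\nu(F\cup F')=\nu(F)+\nu(F')$. Indeed, the codewords with a given transcript on the cut form a product set. Given that transcript, the messages inside $S$ are therefore independent of those inside $\overline S$.
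\end{itemize}

Order the vertices at random. Let $F[a,b]$ consist of the edges whose endpoints have positions in $[a,b]$ that differ by less than $r$, and let $g(s)=\mathbb E\,\nu(F[1,s])$. By (b) and monotonicity, $g(s+s')\ge g(s)+g(s')$. For $r\le s<n$, the sets $F[1,s]$ and $F[2,s+1]$ have union $F[1,s+1]$ and intersection $F[2,s]$. Hence $g(s+1)+g(s-1)\le2g(s)$.

The function $g(s)-sg(r)/r$ is thus concave for $r\le s\le n$. It is nonnegative at $r$ and at $r\lfloor n/r\rfloor$, and therefore at $n-r$. Using (a) to compute $g(r)$, we get
\[
W-k\ge g(n)\ge g(r)+g(n-r)\ge\frac nr\,g(r)=\frac{r-1}{n-1}\,W.
\]
Since $n-r=k$, this says that $W\ge n-1$.
\end{proof}

The next bound shows that the protocols below have to use the structure of the code.

\begin{proposition}\label{prop:random}
For fixed integers $2\le k<n$ and $q\to\infty$, there are codes $C$ of distance at least $n-k+1$ and dimension $k-o(1)$ with $|\detect(K_n,C)|\ge\frac{k}{k+1}n-o(1)$.
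\end{proposition}

\begin{proof}
Draw $N=\lceil q^k/m\rceil$ independent uniform vectors from $Q^n$. Delete every vector that agrees with another one in at least $k$ positions, and let $C$ consist of the rest. The expected number of deletions is at most $2^nN^2q^{-k}=o(N)$. So $|C|\ge3N/4$ with probability $1-o(1)$.

Given a protocol for $C$, call a vertex \emph{light} if its edges carry at most $km-3\log m$ bits. Let $U$ be a set of light vertices, and let $e(U)$ be the number of bits on the edges that meet $U$. By Lemma \ref{lem:cut}, each vertex of $U$ has a table that maps the transcript on its edges to its symbol, and is valid on codewords. These tables define a set of at most $2^{e(U)}$ vectors in $Q^U$ which contains the projection of $C$.

There are at most $q^{q^k/m^3}\le2^{N/m}$ choices for one table. Hence there are $2^{o(N)}$ choices for $U$, the numbers of bits on its edges, and its tables. For a fixed choice with $e(U)\le|U|m-2$, the probability that at least $3N/4$ of the random vectors project into the resulting set is at most $2^N4^{-3N/4}=2^{-N/2}$. So with probability $1-o(1)$, we have $e(U)>|U|m-2$ for every protocol and every set $U$ of light vertices.

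Suppose that a protocol has cost $W$ and $u$ light vertices. Taking for $U$ all light vertices gives $W\ge u-o(1)$. Taking singletons and summing over all vertices gives $2W\ge u+k(n-u)-o(1)$. Add $k-1$ times the first inequality to the second.
\end{proof}

\section{Cutting the symbols of a linear code into pieces}\label{sec:pieces}

Our protocols would be easier to describe if each symbol were a long vector and the code acted on each coordinate separately. In this section we show that every linear code over a large field has approximately this form.

For an information set $I$, the codewords satisfy $c_i=\sum_{a\in I}g^I_{ia}c_a$ for $i\in[n]$. We call the elements $g^I_{ia}$, over all $I,i,a$, the \emph{coefficients} of the code. Consider a sequence of linear codes with fixed $n,k$ and $q\to\infty$. Call it \emph{stable} if all its codes have the same information sets, and every integer polynomial in the coefficients is either zero for all late terms or nonzero for all late terms. There are countably many polynomials, so every sequence has a stable subsequence.

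To prove an upper bound with a uniform error $o(1)$, it therefore suffices to prove it with error $O(\ep)$ for the late terms of each stable sequence, for each $\ep\in(0,1)$. \emph{In the proofs of the upper bounds we fix a stable sequence and $\ep$, and $C\subseteq\F^n$ denotes a sufficiently late term.} Constants in $O(\cdot)$ depend only on $n$.

The polynomials that eventually vanish form a prime ideal. The quotient is an integral domain $R$ generated by the coefficients. Any finite list of equations and non-equations valid in $R$ holds in $\F$ for late terms. If $\chr R=p>0$, then eventually $\chr\F=p$. Also, $\chr R=0$ if and only if $\chr\F\to\infty$. Let $\F_0$ be the prime field of the fraction field of $R$.

\begin{lemma}\label{lem:folner}
There are column vectors $\xi\in R^D$ and $\zeta\in R^{D'}$ of monomials in the coefficients, with $D\ge1$ and $D'\le\ep D$, such that the entries of $\xi$ are linearly independent over $\F_0$ and every coefficient $g$ satisfies
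\begin{equation}\label{eq:folner}
\Delta g\,\xi=A_g\xi+E_g\zeta .
\end{equation}
Here $A_g,E_g$ are integer matrices and $\Delta$ is a positive integer, equal to $1$ if $\chr R>0$.

If $\chr R=0$, there is also a nonsingular symmetric integer matrix $B$ such that, for all coefficients $g,g'$,
\begin{equation}\label{eq:commute}
\rank\big(A_g\tp BA_{g'}-A_{g'}\tp BA_g\big)=O(\ep D).
\end{equation}
\end{lemma}

\begin{proof}
Let $V_s$ be the $\F_0$-span of the monomials of degree at most $s$. Its dimension is positive and polynomially bounded in $s$, so $\dim V_{s+1}\le(1+\ep)\dim V_s$ for some $s$. Let $\xi$ be a monomial basis of $V=V_s$, and let $\zeta$ extend it to a monomial basis of $V_{s+1}$. Since $gV\subseteq V_{s+1}$, clearing denominators gives \eqref{eq:folner}.

Let $\chr R=0$. Choose a $\mathbb Q$-linear functional $\omega$ on $R\otimes\mathbb Q$ for which the form $\omega(yy')$ on $V$ has maximal rank. We claim that this form is nondegenerate. Otherwise take $u\ne0$ in its radical, and a complement $V'$ of the radical. As $u^2\ne0$, some functional $\omega'$ has $\omega'(u^2)=1$. The Gram determinant of $\omega+\eta\omega'$ on $V'\oplus\mathbb Qu$ is a polynomial in $\eta$. Its linear coefficient is the Gram determinant of $\omega$ on $V'$, which is nonzero. A suitable rational $\eta$ thus gives a larger rank, a contradiction.

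Let $\Gamma=\omega(\xi\xi\tp)$, with $\omega$ applied entrywise. Put $A=A_g$ and $A'=A_{g'}$, and write $X\approx Y$ when $\rank(X-Y)=O(\ep D)$. By \eqref{eq:folner},
\[
\omega(\Delta g\,\xi\xi\tp)\approx A\Gamma,\qquad
\omega(\Delta^2gg'\,\xi\xi\tp)\approx A\Gamma(A')\tp .
\]
Both left-hand sides are symmetric. Hence $A\Gamma\approx\Gamma A\tp$, the same holds for $A'$, and
\[
AA'\Gamma\approx A\Gamma(A')\tp\approx A'\Gamma A\tp\approx A'A\Gamma .
\]
It follows that $A\tp\Gamma^{-1}A'\approx\Gamma^{-1}AA'\approx\Gamma^{-1}A'A\approx(A')\tp\Gamma^{-1}A$. Take for $B$ a nonzero multiple of $\Gamma^{-1}$ with integer entries.
\end{proof}

When $I$ is understood, we write $A_{ia},E_{ia}$ for the matrices of $g^I_{ia}$. Let $K$ be $\Delta$ plus the sum of the absolute values of all entries of these matrices, over all $I,i,a$. If $\chr R=p>0$, put $L=p$. If $\chr R=0$, let $L$ be any fixed integer that is sufficiently large in terms of $\ep$ and the data of Lemma \ref{lem:folner}, and put
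\[
\Lambda=\{\alpha L+\beta:\ \alpha,\beta\in\Z,\ |\alpha|,|\beta|\le K\}.
\]

\begin{lemma}\label{lem:digits}
Fix an integer $J\ge1$. For late terms there are a multiple $M$ of $J$ and maps $\varphi_\mu:\F\to\{0,\ldots,L-1\}^D$ and $\psi_\mu:\F\to\{0,\ldots,L-1\}^{D'}$, $\mu\in[M]$, with the following properties.
\begin{itemize}
\item[(a)] The map $(\varphi_1,\ldots,\varphi_M)$ is injective, and $DM\log L\le(1+\ep)m$.
\item[(b)] For an information set $I$ and $\x x\in\F^n$, put
\[
\rho_{i\mu}(\x x)=\Delta\varphi_\mu(x_i)-\sum_{a\in I}\big(A_{ia}\varphi_\mu(x_a)+E_{ia}\psi_\mu(x_a)\big)\in\Z^D .
\]
If $\x x\in C$, then all entries of these vectors lie in $\Lambda$ when $\chr R=0$, and are divisible by $L$ when $\chr R>0$.
\item[(c)] If $\chr R=0$ and the entries of $\rho_{i\mu}(\x x)$ lie in $\Lambda$ for all $i\notin I$ and all $\mu$, then $\x x\in C$.
\end{itemize}
\end{lemma}

\begin{proof}
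Let $p=\chr\F$, and let $\theta(y)=\Tr(y)/p\in[0,1)$, where the trace to $\F_p$ is read as an integer in $\{0,\ldots,p-1\}$. The map $\theta$ is additive modulo $1$. For $\lambda_1,\ldots,\lambda_M\in\F$ to be chosen, define entrywise
\[
\varphi_\mu(y)=\lfloor L\,\theta(\lambda_\mu y\xi)\rfloor,\qquad
\psi_\mu(y)=\lfloor L\,\theta(\lambda_\mu y\zeta)\rfloor .
\]

Suppose first that $\chr R>0$. Then the entries are the traces themselves, and (b) follows from \eqref{eq:folner}. For late terms the entries of $\xi$ are $\F_p$-independent in $\F$. So for $y\ne0$ and uniform $\lambda$, the vector $\Tr(\lambda y\xi)$ vanishes with probability $p^{-D}$. Let $M$ be the least multiple of $J$ with $p^{DM}\ge q$. A union bound over $y$ gives $\lambda_1,\ldots,\lambda_M$ satisfying (a).

Now let $\chr R=0$, and write $\|\cdot\|_{\mathbb T}$ for the largest distance of an entry from $\Z$. For uniform $\lambda$, the distribution of $\theta(\lambda y\xi)$ on $(\mathbb R/\Z)^D$ is the same for all $y\ne0$. Its Fourier coefficient at a fixed nonzero $z\in\Z^D$ vanishes for late terms, because $z\cdot\xi\ne0$ in $\F$. By Weyl's criterion the distribution tends to the uniform one. Hence, for late terms,
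\[
\Pr_\lambda\big[\|\theta(\lambda y\xi)\|_{\mathbb T}\le2K/L\big]\le(5K/L)^D .
\]
Let $M$ be the least multiple of $J$ with $(L/(5K))^{DM}\ge q$. A union bound gives $\lambda_1,\ldots,\lambda_M$ such that
\begin{equation}\label{eq:bohr}
\|\theta(\lambda_\mu y\xi)\|_{\mathbb T}\le2K/L\ \text{ for all }\mu\qquad\Longrightarrow\qquad y=0.
\end{equation}
Applying this to the difference of two symbols proves injectivity. The inequality in (a) holds because $L$ is large.

Finally, let $\sigma_i=x_i-\sum_{a\in I}g^I_{ia}x_a$ and
\[
\alpha=\Delta\theta(\lambda_\mu x_i\xi)-\sum_{a\in I}\big(A_{ia}\theta(\lambda_\mu x_a\xi)+E_{ia}\theta(\lambda_\mu x_a\zeta)\big).
\]
The entries of $\alpha$ and of $\rho_{i\mu}(\x x)-L\alpha$ have absolute value at most $K$. By \eqref{eq:folner}, $\alpha\equiv\theta(\lambda_\mu\Delta\sigma_i\xi)\pmod 1$. If $\sigma_i=0$, then $\alpha$ is an integer vector, which gives (b). If the entries of $\rho_{i\mu}(\x x)$ lie in $\Lambda$, then $\|\alpha\|_{\mathbb T}\le2K/L$. When this holds for all $\mu$, \eqref{eq:bohr} gives $\Delta\sigma_i=0$. Since $\Delta\ne0$ in $\F$ for late terms, (c) follows.
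\end{proof}

Sections \ref{sec:all} and \ref{sec:correct} use only the following consequence.

\begin{lemma}\label{lem:layers}
Fix an integer $J\ge1$. For late terms there are an integer $N$ with $\log N\le(1+\ep)m/J$, maps $f_1,\ldots,f_J:\F\to\Z_N$, a reflexive and symmetric relation on $\Z_N$ called \emph{closeness}, and a \emph{tag} of $O(\ep m/J)$ bits for each element of $\Z_N$, such that:
\begin{itemize}
\item[(1)] the map $(f_1,\ldots,f_J)$ is injective;
\item[(2)] if $\x c,\x c\,'\in C$ and $f_\ell(c_a)=f_\ell(c'_a)$ for all $a$ in an information set, then $f_\ell(c_i)$ is close to $f_\ell(c'_i)$ for every $i$;
\item[(3)] distinct elements that are close to a common element have distinct tags.
\end{itemize}
\end{lemma}

\begin{proof}
Split $[M]$ into $J$ equal blocks. Let $f_\ell(y)$ list the vectors $\varphi_\mu(y)$ for $\mu$ in block $\ell$, viewed as an element of the group $\Z_L^{DM/J}$. Let $N$ be the order of this group. Under the hypothesis of (2), with information set $I$, every $\mu$ in block $\ell$ satisfies
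\[
\Delta\big(\varphi_\mu(c_i)-\varphi_\mu(c'_i)\big)=\rho_{i\mu}(\x c)-\rho_{i\mu}(\x c\,')+\sum_{a\in I}E_{ia}\big(\psi_\mu(c_a)-\psi_\mu(c'_a)\big).
\]
Fix $I$ and $i$. If $\chr R=0$, the right-hand side lies in a fixed set of size at most $|\Lambda|^{2D}(2L)^{kD'}$. Otherwise its residue modulo $L$ lies in a fixed set of size at most $L^{kD'}$. Both numbers are $L^{O(\ep D)}$.

Taking the product over a block and the union over $I,i$, we find that all differences $f_\ell(c_i)-f_\ell(c'_i)$ in (2) lie in one symmetric set $\Omega\ni0$ of size $2^{O(\ep m/J)}$. Call two elements close if their difference is in $\Omega$. A greedy coloring with $|\Omega|^2$ colors gives tags satisfying (3). Finally, identify the group with $\Z_N$ by an arbitrary bijection.
\end{proof}

We call $f_\ell(x_i)$ the \emph{piece} of $v_i$ in \emph{layer} $\ell$. A \emph{word of layer $\ell$} is a vector $(f_\ell(c_i))_{i\in[n]}$ with $\x c\in C$. Properties (2) and (3) give the following fact.
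\begin{itemize}
\item[$(*)$] Two words of the same layer that agree on an information set also agree in every position in which their tags agree.
\end{itemize}

\section{Error detection in large characteristic}\label{sec:large}

\begin{theorem}\label{thm:large}
Every linear code $C$ of length $n$ and dimension $k$ over a finite field of characteristic $p$ satisfies
\[
|\detect(K_n,C)|\le\frac{n(n-1)}{2(n-k)}+o(1),
\]
where $o(1)\to0$ as $p\to\infty$ with $n$ fixed, uniformly in the field and the code.
\end{theorem}

Together with Theorem \ref{thm:lower}, this gives the following result.

\begin{corollary}\label{cor:exact}
For fixed $n$ and characteristic tending to infinity, every linear MDS code satisfies
\[
|\detect(K_n,C)|=\min\Big\{n-1,\ \frac{n(n-1)}{2(n-k)}\Big\}+o(1).
\]
\end{corollary}

The protocol sends about $1/(n-k)$ of a symbol on each edge. The parity checks are arranged in a square array $(y_{ij})$. Linear messages verify that the diagonal vanishes and that the array is symmetric up to the matrix $B$. It then suffices to compute the single integer $\sum_{i<j}\|y_{ij}\|^2$. By \eqref{eq:commute}, the terms of this sum that no vertex knows have just small enough rank to fit on the edges inside the information set. Section \ref{sec:example} shows the first interesting case.

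\begin{proof}[\textbf{Proof of Theorem \ref{thm:large}}]
We may restrict to stable sequences with $\chr R=0$. Fix an information set $I$, and put $P=[n]\setminus I$ and $r=n-k$. Apply Lemma \ref{lem:digits} with $J=r$ and
\[
L\equiv2K+1\pmod{(2K+1)^2}.
\]
Then $\Lambda$ is a complete system of residues modulo $(2K+1)^2$. Split $[M]$ into $r$ equal blocks, indexed by $P$. For matrices we use the entrywise inner product and its norm.

\stage{Linear stage}

\step{i} Each $v_i$ announces $\psi_\mu(x_i)$ and $\varphi_\mu(x_i)\bmod(2K+1)^2$ for all $\mu$. Every vertex can now compute the unique $\rho^*_{i\mu}\in\Lambda^D$ that is congruent to $\rho_{i\mu}(\x x)$ modulo $(2K+1)^2$.

For $a\in I$ and $i,j\in P$, let $u_{aj}$ and $X_{ij}$ be the $D\times(M/r)$ matrices whose columns, indexed by $\mu$ in block $j$, are respectively
\[
\varphi_\mu(x_a)\qquad\text{and}\qquad
\Delta\varphi_\mu(x_i)-\sum_{a\in I}E_{ia}\psi_\mu(x_a)-\rho^*_{i\mu}.
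\]
Thus $v_a$ knows $u_{aj}$ and $v_i$ knows $X_{ij}$. Put
\[
c_{ij}=\sum_{a\in I}A_{ia}u_{aj},\qquad y_{ij}=X_{ij}-c_{ij}.
\]
The columns of $y_{ij}$ are $\rho_{i\mu}(\x x)-\rho^*_{i\mu}$. By Lemma \ref{lem:digits}(b),(c),
\begin{equation}\label{eq:goal}
\x x\in C\quad\Longleftrightarrow\quad y_{ij}=0\ \text{ for all }i,j\in P.
\end{equation}

\step{ii} For $a\in I$ and $j\in P$, $v_a$ sends $u_{aj}$ to $v_j$. Now $v_j$ knows $c_{ij}$ for every $i\in P$. It checks that $X_{jj}=c_{jj}$.

\step{iii} For $i<j$ in $P$, $v_i$ sends $z_{ij}=X_{ij}+Bc_{ji}$ to $v_j$. The vertex $v_j$ checks that $z_{ij}=c_{ij}+BX_{ji}$, which is equivalent to $y_{ij}=By_{ji}$.

\stage{Quadratic stage}
Let $S=\sum_{i<j}\|y_{ij}\|^2$. For $i<j$ we have $y_{ij}=z_{ij}-c_{ij}-Bc_{ji}$. Expanding the squares and using the symmetry of $B$ gives
\begin{equation}\label{eq:S}
S=\sum_{i<j}\Big(\|z_{ij}-c_{ij}\|^2+\|z_{ij}-Bc_{ji}\|^2-\|z_{ij}\|^2\Big)-\sum_{j\in P}\langle c_{jj},Bc_{jj}\rangle+\sum_{a,b\in I}\beta_{ab},
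\end{equation}
where
\[
\beta_{ab}=\beta_{ba}=\sum_{i,j\in P}\big\langle u_{aj},\,A_{ia}\tp BA_{jb}\,u_{bi}\big\rangle .
\]
In the first sum of \eqref{eq:S}, the first term is known to $v_j$ and the other two are known to $v_i$. The $j$-th term of the second sum is known to $v_j$, and $\beta_{aa}$ is known to $v_a$. It remains to compute $\beta_{ab}$ for $a<b$.

Stack the matrices $u_{aj}$, $j\in P$, into a matrix $u_a$ with $rD$ rows. Then $\beta_{ab}=\langle u_a,N_{ab}u_b\rangle$, where the $(j,i)$ block of $N_{ab}$ is $A_{ia}\tp BA_{jb}$. The matrix whose $(j,i)$ block is $A_{jb}\tp BA_{ia}$ is a block column times a block row, so its rank is at most $D$. By \eqref{eq:commute},
\[
\rank N_{ab}\le(1+O(\ep))D .
\]
Write $N_{ab}=Y_{ab}\tp Z_{ab}$, where $Y_{ab}$ is an integer matrix with $\rank N_{ab}$ rows and $Z_{ab}$ is rational. These matrices do not depend on $L$.

\step{iv} For $a<b$ in $I$, $v_a$ sends $Y_{ab}u_a$ to $v_b$, which computes $\beta_{ab}=\langle Y_{ab}u_a,Z_{ab}u_b\rangle$.

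\step{v} Each vertex announces the results of its checks and the sum of its terms in \eqref{eq:S}. The input is accepted if all checks pass and $S=0$.

\stage{Verification}
A codeword is accepted by \eqref{eq:goal}. Conversely, suppose that the input is accepted. Then $y_{jj}=0$ by Step $(ii)$, and $y_{ij}=0$ for $i<j$ because $S=0$. Since $B$ is nonsingular, Step $(iii)$ gives $y_{ji}=0$ as well. Hence $\x x\in C$.

Step $(i)$ uses $O(D'M\log L+DM\log(2K+1))=O(\ep m)$ bits, and Step $(v)$ uses $o(m)$ bits. Steps $(ii)$--$(iv)$ send one matrix on each edge of $K_n$. Each matrix has at most $(1+O(\ep))DM/r$ entries. These are integers bounded in absolute value by $L$ times a constant that does not depend on $L$. As $L$ is large, Lemma \ref{lem:digits}(a) shows that each matrix takes at most $(1+O(\ep))m/r$ bits. The cost is therefore at most $\binom n2/r+O(\ep)$.
\end{proof}

\section{Error detection in arbitrary characteristic}\label{sec:all}

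The previous protocol imitates field addition by integer addition. Our construction does this with negligible loss only in large characteristic. We now give a different protocol, in which one vertex learns the whole input and takes part in all the corner tests.

\begin{theorem}\label{thm:all}
Every linear MDS code $C$ over $\F_q$ satisfies $|\detect(K_n,C)|\le n/2+k-1+o(1)$, where $n$ is fixed and $q\to\infty$ through arbitrary prime powers.
\end{theorem}

For $n>2k$ this bound is at most $n-3/2+o(1)$. Its main term exceeds \eqref{eq:ST} by the factor $1+\frac{(k-1)(n-2k)}{n(n-1)}<\frac98$. For $n\le2k$, Theorem \ref{thm:lower} gives the lower bound $n-1$. We obtain the following characterization.

\begin{corollary}\label{cor:threshold}
For every $n$ there is $q_0$ such that a linear MDS code of length $n$ and dimension $k$, over any field of size at least $q_0$, satisfies $|\detect(K_n,C)|<n-1$ if and only if $n>2k$.
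\end{corollary}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:all}}]
For $n\le2k$ the trivial protocol suffices, so let $n>2k$. Call $v_n$ the \emph{hub}. The indices $i,j$ below are distinct elements of $[n-1]$. Put $s=2\lfloor k/2\rfloor$. Call $i,j$ \emph{near} if $i-j\equiv\pm1,\ldots,\pm s/2\pmod{n-1}$, and \emph{far} otherwise. Each $j$ has exactly $s$ near indices.

Let $T=\lceil1/\ep\rceil$, and apply Lemma \ref{lem:layers} with $J=2(n-1)T$. Index the layers by triples $(j,\tau,h)$ with $j\in[n-1]$, $\tau\in[T]$ and $h\in\{0,1\}$. Layer $(j,\tau,h)$ will be reconstructed both by $v_j$ and by the hub. For each $j$, split $[n-1]\setminus\{j\}$ into sets $O_{j0}$ and $O_{j1}$, each of size at least $k-1$. For $i\in O_{jh}$, put
\[
a_{ij}^\tau=f_{(j,\tau,h)}(x_i),\qquad b_{ij}^\tau=f_{(j,\tau,1-h)}(x_i).
\]
All arithmetic is in $\Z_N$. A vertex whose check fails, or which cannot find a required word, raises an alarm and continues with arbitrary values.

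\stage{Reconstruction stage}

\step{i} Every vertex announces the tags of all its pieces. A word of a layer is \emph{admissible} if its entries have the announced tags. By $(*)$ and the MDS property, an admissible word is determined by any $k$ of its entries.

\step{ii} Do the following for $\tau=1,\ldots,T$. For every ordered pair $(i,j)$:
\begin{itemize}
\item if $i,j$ are near or $\tau=1$, then $v_i$ sends $a_{ij}^\tau$ to $v_j$, which calls it $\hat a_{ij}^\tau$;
\item otherwise $v_i$ sends $a_{ij}^\tau+\hat b_{ji}^{\tau-1}$ to $v_j$, which subtracts its own piece $b_{ji}^{\tau-1}$ and calls the result $\hat a_{ij}^\tau$.
\end{itemize}
Then, for $h=0,1$, each $v_j$ finds the admissible word of layer $(j,\tau,h)$ that has its own piece in position $j$ and $\hat a_{ij}^\tau$ in each position $i\in O_{jh}$. For $i\in O_{j,1-h}$, it calls the $i$-th entry of this word $\hat b_{ij}^\tau$.

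\step{iii} For every ordered near pair $(i,j)$ and every $\tau$, the hub receives $b_{ij}^\tau$ from $v_i$ and $\hat a_{ij}^\tau+\hat b_{ij}^\tau$ from $v_j$. It computes $\tilde a_{ij}^\tau=\hat a_{ij}^\tau+\hat b_{ij}^\tau-b_{ij}^\tau$ and uses this as the value of $a_{ij}^\tau$. If $k$ is odd, each $v_j$ also sends the hub its own pieces in the layers $(j,\tau,h)$. The hub now has $k$ entries in each layer, and it finds the admissible word with these entries.

\stage{Checking stage}

\step{iv} For every ordered near pair $(i,j)$ and every $\tau$, the vertices $v_i$, $v_j$ and the hub announce and compare the $\chi$-colors of
\[
(a_{ij}^\tau,b_{ij}^\tau),\qquad(\hat a_{ij}^\tau,\hat b_{ij}^\tau),\qquad(\tilde a_{ij}^\tau,b_{ij}^\tau),
\]
respectively.

\step{v} For every ordered far pair $(i,j)$ and every $\tau\ge2$, the vertices $v_i$ and $v_j$ announce the colors of
\[
(a_{ij}^\tau,\hat b_{ji}^{\tau-1})\qquad\text{and}\qquad(\hat a_{ij}^\tau,b_{ji}^{\tau-1}),
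\]
respectively. The hub compares them with the color of the pair that its own words assign to $(a_{ij}^\tau,b_{ji}^{\tau-1})$. In addition, for every ordered far pair, $v_i$ sends $b_{ij}^T$ to $v_j$, which checks that it equals $\hat b_{ij}^T$.

\step{vi} The hub checks that its $J$ words come from a single codeword whose last symbol is $x_n$. All alarms are announced, and the input is accepted if there are none.

\stage{Verification}
If $\x x\in C$, then induction on $\tau$ shows that every reconstructed word is the true one, and all checks pass.

Conversely, suppose that the input is accepted. For a near pair we have $\hat a_{ij}^\tau=a_{ij}^\tau$. Dropping the indices and putting $\delta=\hat b-b$, the pairs in Step $(iv)$ are $(a,b)$, $(a,b+\delta)$ and $(a+\delta,b)$. Lemma \ref{lem:corner} gives $\hat b=b$ and $\tilde a=a$. So in each layer $(j,\tau,h)$, the words of $v_j$ and of the hub agree in $k$ positions. Being admissible, they are equal.

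It follows that the hub's pair in Step $(v)$ is $(\hat a_{ij}^\tau,\hat b_{ji}^{\tau-1})$. By Step $(ii)$,
\[
a_{ij}^\tau-\hat a_{ij}^\tau=b_{ji}^{\tau-1}-\hat b_{ji}^{\tau-1}.
\]
Thus this comparison is also a corner test, and both differences vanish. The remaining pieces $a_{ij}^1$ and $b_{ij}^T$ of far pairs were sent directly, and the words of $v_j$ contain its own pieces by construction. Hence the hub's words contain the true pieces of $x_1,\ldots,x_{n-1}$ in every layer. Step $(vi)$ and Lemma \ref{lem:layers}(1) give $\x x\in C$.

For each $j$ and $\tau$, Step $(ii)$ sends $n-2$ elements of $\Z_N$, and Step $(iii)$ sends $2s+2(k-s)=2k$. Step $(v)$ sends fewer than $n^2$ further elements in total. Tags take $O(\ep m)$ bits, and colors and alarms take $o(m)$ bits. The cost is therefore at most
\[
(1+\ep)\frac{(n-1)T(n+2k-2)+n^2}{2(n-1)T}+O(\ep)=\frac n2+k-1+O(\ep).\qedhere
\]
\end{proof}

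\section{Correcting errors up to half the minimum distance}\label{sec:correct}

In an adaptive protocol the choice of who speaks to whom can itself carry information, see \cite{EOPV}. We exclude this as follows. A protocol has a \emph{public schedule} if each step is either a private message or an announced bit, and the bits announced so far determine whether the protocol stops and, if it does not, the type, sender, receiver and length of the next step. An announced bit costs $n-1$ bits.

Here $|\correct(K_n,C)|$ denotes the least worst-case cost, among protocols with a public schedule, of correcting $t=\lfloor(d-1)/2\rfloor$ errors. Our upper bound therefore also holds for the unrestricted protocols of \cite{ST}. The lower bound is claimed only for public schedules.

\begin{theorem}\label{thm:correct}
Every linear $(n,k,d)$ code over $\F_q$ satisfies
\[
|\correct(K_n,C)|\le\min\{n-1,\ n/2+3k\}+o(1),
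\]
where $n$ is fixed and $q\to\infty$ through arbitrary prime powers.
\end{theorem}

\begin{proposition}\label{prop:correct}
If $C$ is linear, $d\ge3$, and no coordinate of $C$ is identically zero, then $|\correct(K_n,C)|\ge n/2$.
\end{proposition}

\begin{proof}
Run the protocol on a uniformly random codeword. Let $\pi$ be the announced string and $h_i$ the private transcript on the edges of $v_i$. Suppose that two codewords $\x c,\x c\,'$ give the same $(\pi,h_i)$. Replace the $i$-th symbol of $\x c$ by $c'_i$. On this input $v_i$ has the same view as on $\x c\,'$, so it outputs $c'_i$. There is at most one error, so it must output $c_i$. Hence $(\pi,h_i)$ determines the $i$-th symbol, which is uniform on $\F$.

The possible strings $\pi$ form a prefix-free set, and $\pi$ determines the length of $h_i$. Therefore $m\le\mathbb E|\pi|+\mathbb E|h_i|$. Summing over $i$, and using $n\le2(n-1)$, we get
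\[
nm\le2\,\mathbb E\Big[(n-1)|\pi|+\frac12\sum_i|h_i|\Big].
\]
The quantity in brackets is the number of transmitted bits.
\end{proof}

The protocol for Theorem \ref{thm:correct} uses a single message both to deliver a piece to a suspected vertex and to verify a piece of the sender.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:correct}}]
We may assume that $t\ge1$. Let $\x c\,^*$ be the codeword within distance $t$ of the input. Put $s=\lfloor(n-k)/2\rfloor$, so that $s\ge t$ by the Singleton bound. Let $T=\lceil2^n/\ep\rceil$, apply Lemma \ref{lem:layers} with $J=sT$, and group the layers into $T$ \emph{batches} of $s$ layers. The vertex $v_n$ acts as the hub, in addition to any other role it is given. At the start, every vertex announces the tags of all its pieces.

\stage{Testing one batch}
Let $Z\subseteq[n]$ be a set of $t$ suspected positions. We need a static test of a batch against $Z$, with an announced outcome, that has two properties.
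\begin{itemize}
\item[(a)] If $Z$ contains all error positions, then the test passes.
\item[(b)] If the test passes, then for each layer $\ell$ of the batch the hub knows a word $y^\ell$ of that layer with $y^\ell_i=f_\ell(x_i)$ for all $i\notin Z$, and every $v_i$ knows $y^\ell_i$.
\end{itemize}
In the simplest test, the vertices outside $Z$ send their pieces to the hub. The hub looks for words that agree with them, and sends the vertices of $Z$ their entries. This takes $(n-1)s$ elements of $\Z_N$.

Here is a second test. Choose an information set $I$ disjoint from $Z$. Choose distinct positions $a_1,\ldots,a_s,b_1,\ldots,b_s$ outside $I$ with $Z\subseteq\{a_1,\ldots,a_s\}$. At most one position is left over. For convenience, number the layers of the batch $1,\ldots,s$.

\step{i} For each $j\in[s]$, the vertices of $I$ send their pieces in layer $j$ to $v_{a_j}$, to $v_{b_j}$ and to the hub. Each of these selects the lexicographically first word $y^j$ of layer $j$ that has the received pieces on $I$ and the announced tags outside $Z$. If there is none, the test will fail, and the remaining steps use arbitrary values.

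\step{ii} For all $i,j\in[s]$, $v_{b_j}$ sends $y^j_{a_i}+f_i(x_{b_j})$ to $v_{a_i}$. The latter subtracts $y^i_{b_j}$ and calls the result $e_{ij}$. If $a_i\notin Z$, it checks that $e_{ij}=f_j(x_{a_i})$.

\step{iii} For all $i,j\in[s]$, the hub, $v_{a_i}$ and $v_{b_j}$ run a corner test on
\[
(y^j_{a_i},\,y^i_{b_j}),\qquad(e_{ij},\,y^i_{b_j}),\qquad(y^j_{a_i},\,f_i(x_{b_j})).
\]
The leftover vertex, if there is one, sends its $s$ pieces to the hub, which compares them with its words. The test passes if all words exist and all checks succeed.

\smallskip
The corner tests are valid because $e_{ij}-y^j_{a_i}=f_i(x_{b_j})-y^i_{b_j}$. They succeed exactly when these differences vanish, and (b) follows. If $Z$ contains all errors, then the word of $\x c\,^*$ qualifies in Step $(i)$. By $(*)$ the selected word agrees with it outside $Z$, and (a) follows. Apart from $o(m)$ bits, the number of elements of $\Z_N$ sent is
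\[
3ks+s^2+(n-k-2s)s=s\big(3k+\lceil(n-k)/2\rceil\big)\le s(n/2+3k).
\]
We use the cheaper of the two tests.

\stage{Main stage}
List all $t$-subsets of $[n]$, and start with the first subset and the first batch. Test the current batch against the current subset. After a success move to the next batch, and after a failure move to the next subset. By (a) the list of subsets is never exhausted. So all batches pass after at most $T+2^n$ tests.

\stage{Final stage}
Call $\x c\in C$ a \emph{candidate} if $f_\ell(c_i)$ is close to $y^\ell_i$ for all $i$ and $\ell$. The hub finds a candidate such that, in at least $n-t$ positions, all its pieces have the tags announced at the start. It announces the tags of all pieces of this candidate. For each $\ell$, the vertex $v_i$ takes the element close to $y^\ell_i$ that has the new tag. It outputs the symbol with these pieces.

\stage{Verification}
By (b), each $y^\ell$ agrees with the word of $\x c\,^*$ in at least $n-2t\ge n-d+1$ positions. These contain an information set, so $\x c\,^*$ is a candidate by Lemma \ref{lem:layers}(2). It has the initially announced tags in at least $n-t$ positions, so the hub's search succeeds.

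The candidate that the hub finds has the same tags as $\x c\,^*$ in at least $n-2t$ positions. By Lemma \ref{lem:layers}(3) and (1), the two codewords have the same symbols there, so they are equal. By (3) again, each $v_i$ recovers all pieces of $c_i^*$, and hence $c_i^*$ itself.

The schedule depends only on the announced outcomes of the tests. All tags together take $O(\ep m)$ bits. The cost is therefore at most
\[
(1+\ep)\frac{T+2^n}{T}\min\{n-1,\ n/2+3k\}+O(\ep),
\]
which proves the theorem.
\end{proof}

\section{Testing five points for collinearity -- An example}\label{sec:example}

We illustrate the protocol of Section \ref{sec:large} over the integers, where Section \ref{sec:pieces} is not needed. Five vertices hold vectors in $\{0,\ldots,L-1\}^{3b}$, so that $m=3b\log L$. Write $u$ and $u'$ for the vectors of $v_4$ and $v_5$. The task is to decide whether
\[
x_i=u+iu'\qquad\text{for }i=1,2,3.
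\]
These are the equations of a Reed--Solomon code of dimension two with evaluation points $1,2,3,0,\infty$. Cut the vectors into three parts $x_{ij},u_j,u'_j\in\Z^b$, and put $c_{ij}=u_j+iu'_j$.

\step{i} For $j=1,2,3$, the vertices $v_4$ and $v_5$ send $u_j$ and $u'_j$ to $v_j$, which checks that $x_{jj}=c_{jj}$.

\step{ii} For $1\le i<j\le3$, $v_i$ sends $z_{ij}=x_{ij}+c_{ji}$ to $v_j$, which checks that $z_{ij}=c_{ij}+x_{ji}$.

\step{iii} The vertex $v_4$ sends $u_1+2u_2+3u_3$ to $v_5$.

\stage{Verification}
If the checks pass, then the array $(x_{ij}-c_{ij})$ is symmetric with zero diagonal. It vanishes exactly when $S=\sum_{i<j}\|z_{ij}-c_{ij}-c_{ji}\|^2$ is zero. In the expansion \eqref{eq:S}, with $B$ the identity, every term is known to one of $v_1,v_2,v_3$, except for
\[
\sum_{i,j}\langle c_{ij},c_{ji}\rangle=\Big\|\sum_ju_j\Big\|^2+\Big\|\sum_jju'_j\Big\|^2+2\Big\langle\sum_jju_j,\ \sum_ju'_j\Big\rangle .
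\]
Here $v_4$ knows the first term, and after Step $(iii)$ the vertex $v_5$ knows the other two. So $S$ can be computed by announcing five integers of $O(\log(bL))$ bits.

Each of the ten edges carries one vector of $m/3+O(b)$ bits. As $b,L\to\infty$, the cost tends to $10/3$. This is the value of \eqref{eq:ST} for $n=5$ and $k=2$, while the trivial protocol costs $4$.

\section{Concluding remarks and open problems}

We have determined the asymptotic cost of static error detection on $K_n$ for linear MDS codes in large characteristic, and the threshold for beating the trivial protocol in every characteristic. The following questions are not settled here.

\begin{itemize}
\item[(1)] Does the cost depend on the characteristic? For a linear $(5,2)$ MDS code over $\F_{2^m}$ it lies between $10/3$ and $7/2+o(1)$.

\item[(2)] The passage to stable subsequences gives no rate of convergence for the terms $o(1)$. How large must the field be, in terms of $n$, for the savings to appear for all codes?

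\item[(3)] What is the exact cost of correction for linear MDS codes? With a public schedule and $d\ge3$, it exceeds $n/2$ by at most $3k+o(1)$.

\item[(4)] Which linear codes that are not MDS admit a nontrivial detection protocol? Theorem \ref{thm:large} shows that in large characteristic all codes of rate below $1/2$ do.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AES} N. Alon, K. Efremenko and B. Sudakov. Testing equality in communication graphs. \emph{IEEE Trans. Inform. Theory} 63, 2017. arXiv:1605.01658.

\bibitem{Behrend} F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Nat. Acad. Sci. USA} 32:331--332, 1946.

\bibitem{CJ} V. R. Cadambe and S. A. Jafar. Interference alignment and degrees of freedom of the $K$-user interference channel. \emph{IEEE Trans. Inform. Theory} 54, 2008.

\bibitem{CFL} A. K. Chandra, M. L. Furst and R. J. Lipton. Multi-party protocols. In \emph{Proc. STOC}, 1983.

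\bibitem{DDH} T. K. Dikaliotis, A. G. Dimakis and T. Ho. Security in distributed storage systems by communicating a logarithmic number of bits. arXiv:1005.0426, 2010.

\bibitem{EOPV} F. Ellen, R. Oshman, T. Pitassi and V. Vaikuntanathan. Brief announcement: Private channel models in multi-party communication complexity. In \emph{Proc. DISC}, 2013.

\bibitem{HMP} M. Hirt, U. Maurer and B. Przydatek. Efficient secure multi-party computation. In \emph{Proc. ASIACRYPT}, 2000.

\bibitem{LV} G. Liang and N. Vaidya. Multiparty equality function computation in networks with point-to-point links. In \emph{Proc. SIROCCO}, 258--269, 2011.

\bibitem{ST} C. Shangguan and I. Tamo. Error detection and correction in communication networks. arXiv:2004.01654, 2020. Conference version in \emph{Proc. IEEE ISIT}, 2020.

\bibitem{SH} K. W. Shum and Y. Hu. Cooperative regenerating codes. \emph{IEEE Trans. Inform. Theory} 59, 2013.

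\bibitem{Strassen} V. Strassen. Relative bilinear complexity and matrix multiplication. \emph{J. Reine Angew. Math.} 375/376:406--443, 1987.

\bibitem{VC} P. Vrana and M. Christandl. Entanglement distillation from Greenberger--Horne--Zeilinger shares. \emph{Comm. Math. Phys.} 352, 2017. arXiv:1603.03964.

\end{thebibliography}

\end{document}
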